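# How Many Data Centers Does It Take to Defeat Receding Horizon Control?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Receding horizon control (RHC) provisions a single homogeneous data center almost optimally once its prediction window $w$ is long. With many data centers, it is known that prediction may not improve its worst case at all, but the instance showing this has far more data centers than the window has timeslots. This paper studies RHC with a given number $S$ of data centers, convex operating costs, linear switching costs and exact predictions. Let $\rho\ge1$ be the ratio of switching cost to idle cost, so that RHC is always $(1+\rho)$-competitive. For $w+1\le\rho$, we prove that its competitive ratio lies between $\rho/(w+1)^{O(S^{-1/3})}$ and $O(\rho\log(S(w+2)))/(w+1)^{1/(S+1)}$. Thus prediction helps polynomially for every fixed $S$, with an exponent that tends to zero as $S$ grows. We also show that $O(\log w)$ data centers suffice to keep the ratio within any fixed percentage of $1+\rho$. For $w+1\ge\rho$, the ratio is of order $\rho$ exactly when $S=\Omega(\log\rho)$, however long the window is.**

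## I. Introduction

An operator who balances load across data centers must decide how many servers to keep active at each site. Idle servers waste energy, and waking a server is expensive. A common approach is Receding Horizon Control (RHC): optimize over the current timeslot and the next $w$, carry out the first decision, and repeat.

Lin, Liu, Wierman and Andrew [1] analyzed RHC in this setting. Write $\rho$ for the largest ratio of the cost of waking a server to the cost of leaving it idle for one timeslot. They proved that RHC is $(1+\rho/(w+1))$-competitive with one homogeneous data center, and that with heterogeneous data centers its ratio can approach $1+\rho$ for every $w$. This motivated their algorithm Averaging Fixed Horizon Control (AFHC), which is $(1+\rho/(w+1))$-competitive with any number of data centers. The negative result is usually summarized by saying that the ratio of RHC in several dimensions does not depend on $w$; see, e.g., [2].

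However, the bad instance uses $S\gg w$ data centers, and the authors note that its size grows with the window. An operator has a given set of sites and can only try to predict further ahead. The goal of this paper is to determine whether that helps, and how many sites are needed before it stops helping.

We show in Section III that it does help. For every fixed $S$, the ratio of RHC falls polynomially in $w$, at least until $w$ reaches $\rho$. In particular, [1, Theorem 3], which is stated for $S\ge2$, is valid as a supremum over $S$ but fails for each fixed $S$ when $w$ and $\rho$ are large.

The improvement is slow, in two senses. First, $O(\log w)$ data centers already cancel almost all of it, exponentially fewer than in [1]. Second, the exponent of the decay tends to zero as $S$ grows. Consequently, a sufficiently large but fixed number of data centers separates RHC from AFHC by a factor polynomial in $w$.

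Later work on this model has mostly changed the algorithm, through commitment [3], synchronization [4] or regularization [5]. Near-optimality of predictive control itself is known for smooth, strongly convex costs [6], assumptions that the present model does not satisfy. We know of no earlier bound for RHC in this model that improves with $w$ for a fixed $S\ge2$.

Several of our tools have precedents. The accounting in the upper bound is related to relaxed dynamic programming [7] and to the extended cost of the work function algorithm [8]. The closest analogue of the logarithmic construction is greedy chasing of nested convex bodies, for which [9] proves a dimension-dependent upper bound and announces an exponential lower bound. The fixed-dimension construction uses standard hashing for integer comparison [10], reuse of coordinates across scales as in Assouad's embedding [11], and a correction term modeled on vertical curves in the Heisenberg group [12].

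## II. Model

### A. Cost optimization problem

We use the general model of [1, Section II-D]. The vector $x_t\in\mathbb R_+^S$ gives the active capacity of each data center in timeslot $t$. Waking a server at data center $s$ costs $\beta_s>0$, running it costs at least $e_{0,s}>0$ per timeslot, and turning it off is free.

Rescale the coordinates so that every $\beta_s=1$, and write $|\cdot|$ for the $\ell_1$ norm. The problem is

$$\min_{x_1,\dots,x_T}\ \sum_{t=1}^T h_t(x_t)+d(x_{t-1},x_t),\qquad x_0=0,\qquad d(x,y)=|(y-x)^+|. \tag{1}$$

Each operating cost $h_t:\mathbb R_+^S\to[0,\infty]$ is convex, lower semicontinuous and finite somewhere. It satisfies

$$h_t(x)\ge |x|/\rho, \tag{2}$$

which corresponds to $\max_s\beta_s/e_{0,s}\le\rho$. We assume $\rho\ge1$ throughout.

### B. Receding Horizon Control

**Algorithm 1** (RHC). *At time $\tau$, starting from $x_{\tau-1}$, minimize the cost of timeslots $\tau,\dots,\min(\tau+w,T)$. Set $x_\tau$ to the first entry of a minimizer.*

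We call a trajectory over this window a *plan*.

### C. Performance metric

Let $CR(S,w,\rho)$ be the supremum of $cost(RHC)/cost(OPT)$ over all instances above, where $OPT$ is the offline optimum. It is nondecreasing in $S$, since unused data centers can be added.

Ties play no role in the results. The upper bounds hold for every choice of minimizers, and the lower bounds proved here hold on instances where the trajectory of RHC is unique. The letters $c$ and $C$ denote positive absolute constants.

## III. Results

We begin with an upper bound and then give two kinds of bad instances. All proofs are in the Appendix.

### A. Prediction helps with a fixed number of data centers

**Theorem 1.** *For all $S\ge1$ and $w\ge0$, $CR(S,w,\rho)\le1+\rho$. Moreover:*

*(a) If $w+1\le\rho$, then*
$$CR(S,w,\rho)\le\frac{128\,\rho\,\ln(4S(w+1))}{(w+1)^{1/(S+1)}}.$$

*(b) If $w+1\ge\rho$, then $CR(S,w,\rho)\le408\,\rho^{S/(S+1)}$.*

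The cost of RHC is the total amount by which newly revealed timeslots raise the cost of its plans. Many consecutive plans pass through one common timeslot, and the cost-to-go from that timeslot only increases as more of the future is revealed. In $S$ dimensions, there is limited room for it to increase substantially at a new point each time.

### B. Logarithmically many data centers defeat prediction

The exponent in Theorem 1 suggests that the guarantee disappears when $S$ is logarithmic in $\min(w,\rho)$. This does happen.

**Theorem 2.**

*(a) If $0<\theta\le1/4$ and $S\ge C\theta^{-3}\ln((w+2)/\theta)$, then $CR(S,w,\rho)\ge(1-2\theta)(1+\rho)$.*

*(b) For all $S$ and $w$, $CR(S,w,\rho)\ge c\min(\rho,2^{cS})$.*

*(c) For all $S\ge2$ and all even $w$, $CR(S,w,\rho)\ge2(1+\rho)/(2+\rho)$.*

The instances for (a) and (c) use only linear energy prices, capacity limits, and hard constraints on where load may be served. Part (c) shows that the ratio does not converge to one as $w\to\infty$ for any $S\ge2$.

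Theorems 1 and 2 together answer the question in the title.

**Corollary 1.** *If $w+1\ge\rho$, then $\Theta(\log\rho)$ data centers are necessary and sufficient for RHC to have ratio $\Omega(\rho)$, as $\rho\to\infty$. If $w+1\le\rho$, then $O(\log w)$ are sufficient and $\Omega(\log w/\log\log w)$ are necessary, as $w\to\infty$.*

### C. The exponent tends to zero

These results still allow a bound of the form $f(S)(1+\rho/(w+1))$. If such a bound held, RHC would match AFHC up to a constant factor in every fixed system. The next theorem rules this out.

**Theorem 3.** *For all $S\ge1$ and $w\ge0$,*
$$CR(S,w,\rho)\ \ge\ c\,\rho\,(w+1)^{-C/S^{1/3}}.$$

For example, take $w+1=\rho$. Then AFHC is 2-competitive, whereas

$$c\,\rho^{\,1-C/S^{1/3}}\ \le\ CR(S,w,\rho)\ \le\ 408\,\rho^{\,1-1/(S+1)}.$$

The mechanism is postponement. In the bad instance, RHC always intends to start waking servers shortly, and each new prediction makes another period of waiting optimal. The plans that it abandons are indexed by the nodes of a tree. The depths of the tree reuse the same data centers at geometrically decreasing scales, so $S$ does not grow with $w$.

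## IV. Concluding Remarks

With a fixed number of data centers, prediction reduces the worst-case ratio of RHC polynomially up to $w\approx\rho$. The exponent lies between $1/(S+1)$ and $O(S^{-1/3})$, and logarithmically many data centers remove the benefit almost entirely. AFHC has neither limitation.

We have not determined the exact exponent, or removed the $\log\log w$ gap in Corollary 1. Theorem 3 uses general polyhedral costs, and its constants are large, so it does not separate RHC from AFHC at realistic values of $S$. The smallest $S$ at which a polynomial separation occurs remains open.

## References

[1] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. IGCC*, 2012.

[2] J. Hübotter, "Implementation of algorithms for right-sizing data centers," arXiv:2108.09489, 2021.

[3] N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman, "Using predictions in online optimization: Looking forward with an eye on the past," in *Proc. ACM SIGMETRICS*, 2016.

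[4] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827, 2019.

[5] M. Shi, X. Lin, and L. Jiao, "Combining regularization with look-ahead for competitive online convex optimization," in *Proc. IEEE INFOCOM*, 2021.

[6] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Proc. NeurIPS*, 2021.

[7] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[8] M. Chrobak and L. L. Larmore, "The server problem and on-line games," in *On-Line Algorithms*, DIMACS Series, vol. 7, 1992.

[9] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," arXiv:1806.08865, 2018.

[10] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

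[11] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[12] A. Kozhevnikov, "Roughness of level sets of differentiable maps on Heisenberg group," arXiv:1110.3634, 2011.

## Appendix

### A. Notation

Let $x_t$ be the trajectory of RHC and $x_t^*$ that of $OPT$. Write $OPT[a,b]$ for the cost that $OPT$ pays in timeslots $a,\dots,b$. For $t\notin[1,T]$, set $h_t(0)=0$ and $h_t=\infty$ elsewhere. This extends both trajectories by zero without changing any cost.

Let $W_{a,b}(x)$ be the minimum cost of timeslots $a,\dots,b$ starting from $x$, with $W_{a,a-1}=0$. It is finite, nonnegative, convex in $x$ and nondecreasing in $b$. The triangle inequality for $d$ gives

$$W_{a,b}(x)\le d(x,y)+W_{a,b}(y), \tag{3}$$

$$W_{a',b'}(x)\le W_{a,b}(0)\quad\text{if } a\le a' \text{ and } b'\le b. \tag{4}$$

For every integer $1\le n\le\rho$, we also have

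$$W_{a,b}(0)\le(\rho/n)\,OPT[a-n,b]. \tag{5}$$

To see this, note that $W_{a,b}(0)\le|x^*_{a-1}|+OPT[a,b]$. For each $t\in[a-n,a-1]$, (2) bounds $|x^*_{a-1}|$ by $\rho h_t(x_t^*)$ plus the switching cost of $OPT$ in that interval. Averaging over $t$ gives (5).

### B. Proof of Theorem 1

The increase in planned cost caused by revealing timeslot $b$ is

$$\delta_b=W_{b-w,b}(x_{b-w-1})-W_{b-w,b-1}(x_{b-w-1}).$$

**Lemma 1.** *We have $cost(RHC)=\sum_b\delta_b$ and $0\le\delta_b\le W_{b,b}(0)$.*

*Proof:* In timeslot $\tau$, RHC pays $W_{\tau,\tau+w}(x_{\tau-1})-W_{\tau+1,\tau+w}(x_\tau)$. Sum over all integers $\tau$ and regroup the finitely many nonzero terms. For the upper bound on $\delta_b$, any trajectory ending at $b-1$ can be extended by one timeslot at cost at most $W_{b,b}(0)$. ∎

Since $W_{b,b}(0)\le(1+\rho)h_b(x_b^*)$, it follows that $CR\le1+\rho$.

Next fix $b$ and put $\tau=b-w$. Let $y^b$ be an optimal trajectory for $W_{\tau,b-1}(x_{\tau-1})$, with $y^b_{\tau-1}=x_{\tau-1}$. For $\tau\le m\le b$, define

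$$\Phi_{b,m}(z)=\min_{y:\ y_{\tau-1}=x_{\tau-1}}\Big\{\sum_{t=\tau}^{m-1}\big(h_t(y_t)+d(y_{t-1},y_t)\big)+d(y_{m-1},z)\Big\},$$

and let $\Psi_{b,m}=\Phi_{b,m}+W_{m,b-1}$.

The function $\Phi_{b,m}$ is convex and satisfies $\Phi_{b,m}(z')\le\Phi_{b,m}(z)+d(z,z')$. In particular, it is nondecreasing. By (3), $\Psi_{b,m}$ is 1-Lipschitz, and it attains its minimum $W_{\tau,b-1}(x_{\tau-1})$ at $y^b_{m-1}$.

**Lemma 2.** *Let $B\subseteq[m,m+w]$ be a set of timeslots with $W_{m,b}(0)\le\Lambda$ for all $b\in B$. Suppose that a finite set $\mathcal Z\subset\mathbb R_+^S$ contains, for each $b\in B$, a point $z$ with $\Psi_{b,m}(z)\le\min\Psi_{b,m}+\xi$. Then*
$$\sum_{b\in B}\delta_b\le\xi\,|B|+\Lambda\,|\mathcal Z|.$$

*Proof:* By (3), $W_{b-w,b}(x_{b-w-1})\le\Phi_{b,m}(z)+W_{m,b}(z)$. For the point assigned to $b$, this gives
$$\delta_b\le\xi+W_{m,b}(z)-W_{m,b-1}(z).$$
At any fixed $z$, these increments are nonnegative and sum to at most $\Lambda$. ∎

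*Proof of Theorem 1(b):* Assume $\rho\ge2$, since otherwise the bound $1+\rho$ suffices. Put $n=\lfloor\rho/2\rfloor$ and $\eta=17n^{-1/(S+1)}$. Then $\rho\le4n$ and $2n\le w+1$. We show that $CR\le12\eta\rho$, which implies the claim. We may assume $\eta\le1$.

Partition time into blocks $B=[m,m+n-1]$. For one block, put $\Lambda=W_{m-n,m+n-1}(0)$. If $\Lambda=0$, the block contributes nothing, by Lemma 1 and (4). Assume $\Lambda>0$.

For $b\in B$ we have $b-w\le m-n$. By optimality and (4), the cost of $y^b$ from timeslot $m-n$ onward is at most $\Lambda$. Hence
$$\sum_{t=m-n}^{m-1}|y_t^b|\le\rho\Lambda\le4n\Lambda.$$
Thus $|y^b_t|\le8\Lambda$ for at least half of these $t$. Call such a $t$ *good* for $b$.

The set $\{z\ge0:|z|\le8\Lambda\}$ has an $\eta\Lambda$-net with at most $(1+16/\eta)^S\le n^{S/(S+1)}\le n\eta$ points. Fix $t$, and apply Lemma 2 at timeslot $t+1$ to those $b\in B$ for which $t$ is good. Their $\delta_b$ sum to at most $2n\eta\Lambda$. Averaging over $t$ gives $\sum_{b\in B}\delta_b\le4n\eta\Lambda$.

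By (5), the values of $\Lambda$ over all blocks sum to at most $(3\rho/n)\,cost(OPT)$. Lemma 1 completes the proof. ∎

For short windows, a plan may hold many more servers than $OPT$ does. We therefore replace the net by a geometric grid.

*Proof of Theorem 1(a):* Put $n=w+1$ and $\eta=4\ln(4nS)\,n^{-1/(S+1)}$. We show that $CR\le32\eta\rho$. We may assume $\eta\le1/16$, since $1+\rho\le2\rho$.

Partition time into blocks $B=[m,m+w]$. For one block, define

$$Q=\sum_{t=m-w}^{m-1}\big(h_t(x_t)+|x_t-x_{t-1}|\big),\qquad \Lambda=W_{m-w,m+w}(0)+\frac Qn,\qquad L=\frac{x_{m-1}}n+\frac\Lambda S\mathbf 1.$$

As before, assume $\Lambda>0$. Fix $b\in B$, and abbreviate $y=y^b_{m-1}$, $\Phi=\Phi_{b,m}$ and $\Psi=\Psi_{b,m}$.

By (4), $\Phi(0)\le\Phi(y)\le\Lambda$. Following the trajectory of RHC shows that $\Phi(x_{m-1})\le Q$. Convexity then gives $\Phi(x_{m-1}/n)\le2\Lambda$, and so $\Phi(L)\le3\Lambda$. Consequently, every $v$ with $0\le v\le(y+L)/2$ has $\Phi(v)\le2\Lambda$ and $\Psi(v)\le3\Lambda$.

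By convexity, $\Psi\le\min\Psi+3\eta\Lambda$ throughout the box

$$(1-\eta)y\ \le\ z\ \le\ (1-\eta)y+\tfrac\eta2(y+L). \tag{6}$$

Along side $s$ of this box, $z_s+L_s$ starts at $L_s$ or more and grows by a factor of at least $1+\eta/2$. Furthermore,
$$y_s\le x_{b-w-1,s}+\Lambda\le x_{m-1,s}+Q+\Lambda\le(n+1)SL_s,$$
so $z_s+L_s\le4nSL_s$ throughout the box.

Hence (6) contains a point of the grid with coordinates
$$z_s=L_s\big((1+\eta/2)^i-1\big),\qquad i=0,1,\dots,\qquad(1+\eta/2)^i\le4nS.$$
This grid does not depend on $b$. It has at most $(4\ln(4nS)/\eta)^S=n^{S/(S+1)}\le n\eta$ points. Lemma 2 gives $\sum_{b\in B}\delta_b\le4n\eta\Lambda$.

RHC cannot turn off more capacity than it has turned on, so the values of $Q$ sum to at most $2\,cost(RHC)$. Summing over the blocks and using (5),
$$cost(RHC)\le12\eta\rho\,cost(OPT)+8\eta\,cost(RHC).$$
Since $8\eta\le1/2$, the claim follows. ∎

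### C. Proof of Theorem 2

The following lemma allows us to choose among tied plans.

**Lemma 3.** *Suppose that each $h_t$ is polyhedral with bounded domain, and that $(x_t)$ is a possible trajectory of RHC. For all sufficiently small $\zeta>0$, it is the unique trajectory for the costs $h_t(x)+\zeta^t|x-x_t|$.*

*Proof:* Fix $\tau$ and the starting state $x_{\tau-1}$. Divide the feasible plans $y$ into finitely many polytopes on which the original objective and all the functions $|y_t-x_t|$ are affine. For small $\zeta$, the perturbed objective orders their vertices lexicographically, first by original cost and next by $|y_\tau-x_\tau|$. Some optimal plan starts at $x_\tau$, so every minimizing vertex does. Hence every minimizer does. ∎

Letting $\zeta\to0$ recovers the original cost ratio. When $x_t$ is a corner of a capacity box, the perturbation is affine on that box.

For $0<\theta\le1/2$ and an integer $\sigma\ge1$, consider words of length $\sigma$ over $\lceil2/\theta\rceil$ symbols. By Hoeffding's inequality, a random word agrees with a fixed word in more than $\theta\sigma$ places with probability at most $e^{-\theta^2\sigma/2}$. Take a maximal family in which no two words agree so often, and encode each symbol by a unit vector. This yields at least $e^{\theta^2\sigma/2}$ binary vectors of dimension $\lceil2/\theta\rceil\sigma$, each with $\sigma$ ones, whose pairwise inner products are at most $\theta\sigma$.

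Take $N+1$ of these vectors. Starting from any one, order them as $v_0,\dots,v_N$ by always moving to the nearest unused vector. Put $\lambda_k=d(v_{k-1},v_k)$. Then

$$(\mathbf 1-v_{k-1})\cdot v_l\ \ge\ \lambda_k\ \ge\ (1-\theta)\sigma\qquad\text{for all } l\ge k\ge1. \tag{7}$$

*Proof of Theorem 2(a):* Choose $N=\lceil(2w+1)/\theta\rceil$ and $\sigma=\lceil2\theta^{-2}\ln(N+1)\rceil$. The dimension is $O(\theta^{-3}\ln((w+2)/\theta))$. Every data center has capacity one, and the operating cost is $|x|/\rho$.

Repeat a period of $N$ loaded timeslots followed by $w+1$ timeslots without load. Loaded timeslot $k$ requires
$$|x|\ge\sigma,\qquad(\mathbf 1-v_{k-1})\cdot x\ge\lambda_k.$$
That is, the total load is $\sigma$, of which $\lambda_k$ must be served outside the data centers in $v_{k-1}$.

We claim that RHC can play $v_{\min(\tau+w,N)}$ in loaded timeslot $\tau$, and zero in the other timeslots. By (7), holding this vector through the loaded part of the window is feasible, and it minimizes the operating cost. Its switching cost is also minimal:

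- At $\tau=1$, every plan must wake capacity $\sigma$.
- For $2\le\tau\le N-w$, every plan must wake capacity $\lambda_{\tau+w}$ outside the current vector $v_{\tau+w-1}$.
- In the remaining loaded timeslots, the proposed plan wakes nothing.

In the first timeslot without load, the window contains no load, so RHC turns everything off. Remaining at zero until the next period is optimal by the triangle inequality.

RHC therefore pays at least $N\sigma/\rho+(N-w)(1-\theta)\sigma$ per period. Holding $v_N$ forever costs $(N+w+1)\sigma/\rho$ per period, apart from the initial switching cost. Over many periods, we obtain
$$CR\ge(1-\theta)(1+\rho)\frac{N-w}{N+w+1}\ge(1-2\theta)(1+\rho).\qquad∎$$

*Proof of Theorem 2(b):* Take $\theta=1/2$, $\sigma=\lfloor(S-1)/4\rfloor$ and $N+1=\lceil e^{\sigma/8}\rceil$. We may assume $N\ge2$, since bounded $S$ is covered by $CR\ge1$.

Add one coordinate $z$. The operating cost is the constant $2\sigma/\rho$ on
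$$\{(x,z):x\in[0,1]^{4\sigma},\ |x|=\sigma,\ 0\le z\le\sigma\},$$
subject to the following constraints. A period has $N+2$ timeslots. Timeslot $k\le N$ requires $z+(\mathbf 1-v_{k-1})\cdot x\ge\lambda_k$. Timeslot $N+1$ requires $z=\sigma$, and timeslot $N+2$ requires $z=0$. In each new period, reorder the vectors starting from the previous $v_N$.

Let $\pi(t)=v_{\min(k,N)}$ when $t$ is timeslot $k$ of its period. At time $\tau$, consider the plan that holds $x=\pi(\min(\tau+w,T))$. It sets $z=\sigma$ in the first $N+1$ timeslots of every period whose timeslot $N+1$ lies in the window, and $z=0$ otherwise. By (7), this plan is feasible.

We check by induction on $\tau$ that it is optimal. Every plan pays $\sigma$ to raise $z$ in each of those periods, except in the current period if $z$ has already been raised. At $\tau=1$, every plan also pays $\sigma$ for $x$.

For $\tau>1$, the proposed plan changes $x$ only if $\tau+w$ is timeslot $k\le N$ of some period. In that case $x_{\tau-1}=v_{k-1}$. Also, $z$ is zero at the later of time $\tau-1$ and the end of the period preceding that one. Every plan must therefore pay a further $\lambda_k$, which is what the proposed plan pays.

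Thus RHC pays at least $N\sigma/2$ per period in the long run. Offline, one can hold each period's $v_N$ and raise $z$ once, at cost at most $2\sigma+2\sigma(N+2)/\rho$ per period. Hence
$$CR\ge\frac{N}{4+8N/\rho}\ge\frac{\min(N,\rho)}{12}.\qquad∎$$

*Proof of Theorem 2(c):* Use two data centers of capacity one and require $|x|\ge1$. The operating cost is $|x|/\rho$, plus a surcharge of one per server that alternates between the two sites.

Suppose RHC is at zero, or holds only the site that is currently surcharged. Every plan pays at least one in switching costs and surcharges in the first timeslot. It also pays at least one in each of the next $w/2$ pairs of timeslots. Moving at once to the site without a surcharge, and staying there, attains this bound.

So RHC can move in every timeslot before the last $w$, paying $1+1/\rho$ each time. Staying at one site costs $1/2+1/\rho$ on average. Let $T\to\infty$. ∎

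### D. Proof of Theorem 3

We construct a family of plans together with dual prices that certify their optimality. The first ingredient is a low-dimensional way to compare integers.

**Lemma 4.** *Let $n\ge2$, $K=2^n-2$ and $D_0=10^4n^3$. There are vectors $\mathbf a_i,\mathbf b_i\in[0,1]^{D_0}$, $0\le i\le K$, such that*
$$\mathbf a_i\cdot\mathbf b_k\in\begin{cases}[5,\,21/4]&k<i,\\ [1,\,5/4]&k=i,\\ [0,\,1/4]&k>i.\end{cases}$$

*Proof:* Write $0,\dots,K+1$ as $n$-bit strings. Let $U_i$ be the set of prefixes of $i$ that are followed by a 1, and $V_k$ the set of prefixes of $k$ that are followed by a 0. Then $|U_i\cap V_k|$ is one if $k<i$ and zero otherwise.

Take $R=100n$ independent, uniformly random maps $f_r$ from strings to $\{1,\dots,100n^2\}$. Index coordinates by pairs $(r,o)$, and set
$$\mathbf b_k(r,o)=\mathbb 1[o\in f_r(V_k)],\qquad\alpha_i(r,o)=\frac{|\{p\in U_i:f_r(p)=o\}|}R.$$
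Then $\alpha_i\cdot\mathbf b_k=|U_i\cap V_k|+X/R$, where $X$ counts pairs $(r,p)$ with $p\in U_i\setminus V_k$ and $f_r(p)\in f_r(V_k)$.

Condition on the values of the maps on $V_k$. Then $X$ is a sum of at most $nR$ independent indicators, each of mean at most $1/(100n)$. Hence $\mathbb E\,2^X\le e^n$, and
$$\Pr[X>R/20]\le(e/32)^n<4^{-n}.$$
Some choice of maps therefore has $X\le R/20$ for all pairs $(i,k)$. Set $\mathbf a_i=4\alpha_i+\alpha_{i+1}$. ∎

*1) The tree of plans:* Put $\varepsilon=1/100$ and $D=2D_0+1$. View $\mathbb R^D$ as two copies of $\mathbb R^{D_0}$, numbered 0 and 1, and one extra coordinate with unit vector $\mathbf e$. A superscript $[\ell]$ places a vector in copy $\ell\bmod2$. For $\ell\ge1$, define

$$u_{\ell,i}=\varepsilon^\ell\big(\mathbf a_i^{[\ell]}+5\varepsilon^2\mathbf e\big),\qquad v_{\ell,i}=\varepsilon^{2\ell}\big(\mathbf b_i^{[\ell]}+\mathbf e\big).$$

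We call $\ell$ the *depth* of these vectors. They satisfy

$$u_{m,i}\cdot v_{m',k}=\varepsilon^{m+2m'}\big(5\varepsilon^2+\mathbb 1[m\equiv m'\ (\mathrm{mod}\ 2)]\,\mathbf a_i\cdot\mathbf b_k\big)\le6\varepsilon^{m+2m'}. \tag{8}$$

Fix $H\ge1$. A *node* is a word $j$ over $\{1,\dots,K\}$ whose length $\|j\|$ is between 1 and $H$. Pad each node with a final 0, and order the padded words lexicographically. Let $N\le2K^H$ be the number of nodes.

Each node has a *position* and a *price* in $\mathbb R^D_+$, both initially zero. There is one *stage* for each node, in order. At the stage of $\nu=(\nu_1,\dots,\nu_{\ell-1},i)$, which has depth $\ell$, the nodes up to $\nu$ are updated as follows:

- The *new* node $\nu$ stays at zero and receives its *initial price* $u_{\ell,i}$.
- Each node whose padded word begins with $(\nu_1,\dots,\nu_{\ell-1},i-1)$ is *moved*. Its position increases by $v_{\ell,i-1}$ and its price by $u_{\ell,i-1}$. All such nodes precede $\nu$.
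- Every other node preceding $\nu$ is *resting* and does not change.

Thus node $j$ is moved at depth $m$ exactly when $m\le\min(\|j\|+1,H)$ and $j_m<K$. Its moves occur in decreasing order of depth.

Let $y^j_m$ be the displacement of $j$ at depth $m$, or zero if there is none. Let $q^j_m$ be the corresponding price increment, plus the initial price if $m=\|j\|+1$. Both depend only on the first $m$ letters of the padded word. The final position and price are $y^j=\sum_my^j_m$ and $q^j=\sum_mq^j_m$. All their entries lie in $[0,1]$.

We record the estimates needed below. Fix $\ell$ and put $\kappa=\varepsilon^{3\ell}$. For a node with $\|j\|\ge\ell-1$,

$$\sum_{m\ge\ell}q^j_m\le2u_{\ell,j_\ell}+r^j, \tag{9}$$

where $r^j$ consists of its price increments of depth greater than $\ell$, together with its initial price if $\|j\|\ne\ell$.

Let $Y$ be any sum of $v$-vectors with distinct depths, all at least $\ell$. By (8), the inner product of $Y$ with a $u$-vector of depth $m>\ell$ is at most $7\varepsilon^{m-\ell}\kappa$. For depth $m=\ell-1$, it is at most $12\varepsilon\kappa$, because adjacent depths use different copies. Hence

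$$r^j\cdot Y\le(8\varepsilon+12\varepsilon)\kappa=\kappa/5. \tag{10}$$

If all depths in $Y$ exceed $\ell$, then (8) also gives

$$u_{\ell,i}\cdot Y\le7\varepsilon^2\kappa\quad\text{for every }i. \tag{11}$$

The next lemma provides one convex cost per stage that supports all the plans at once.

**Lemma 5.** *For each stage $\nu$, there is a polyhedral convex function $F_\nu:\mathbb R^D\times\mathbb R^D\to[0,\infty)$ with the following properties.*

*(i) $F_\nu(0,0)=5\varepsilon^{3\|\nu\|}$ and $F_\nu(\mathbf e,\mathbf e)=0$.*

*(ii) If a node $j\le\nu$ has position and price $(y,q)$ before the stage and $(y',q')$ after it, then $(q,-q')\in\partial F_\nu(y,y')$.*

*Proof:* Let $\nu$ have depth $\ell$ and last letter $i$. Write $u=u_{\ell,i-1}$, $v=v_{\ell,i-1}$ and $u'=u_{\ell,i}$. By (9)–(11), a moved node satisfies

$$u\cdot y\le\kappa,\qquad(q+u)\cdot v\le2(5/4+5\varepsilon^2)\kappa+\kappa/5\le3\kappa. \tag{12}$$

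Now consider a resting node $k$, and let $m$ be the first place where it differs from $\nu$. Either $m<\ell$, or $m=\ell$ and $k_\ell<i-1$. In both cases, $k$ has already received the displacement $v_{m,k_m}$. Equation (8) and Lemma 4 show that its position $y$ satisfies

$$u\cdot y\ge5\kappa,\qquad u'\cdot y\ge5\kappa. \tag{13}$$

The vector $y=\mathbf e$ also satisfies (13), and Lemma 4 gives $u'\cdot v\ge5\kappa$.

Assign to each node $j\le\nu$ an affine function of $(A,B)$, where $q$ is its price before the stage:
$$\begin{array}{ll}\text{new:}&5\kappa-u'\cdot B,\\ \text{moved:}&\kappa+(q+u)\cdot v+q\cdot(A-B)-u\cdot B,\\ \text{resting:}&q\cdot(A-B).\end{array}$$
Each has gradient $(q,-q')$. Let $F_\nu$ be the maximum of these functions and zero. By (12) and (13), their values are as follows.

| Function | At $(0,0)$ | At $(y,y+v)$ of a moved node | At $(y,y)$ of a resting node, or at $(\mathbf e,\mathbf e)$ |
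|---|---|---|---|
| new | $5\kappa$ | $\le0$ | $\le0$ |
| moved | $\le4\kappa$ | $\kappa-u\cdot y\ge0$ | $\le0$ |
| resting | $0$ | $\le0$ | $0$ |

Each node's function attains the maximum at that node's own point. This proves both claims. ∎

The following lemma will ensure that later plans satisfy the constraints introduced for earlier ones.

**Lemma 6.** *There are numbers $\gamma_j\in[0,1]$ such that $q^j\cdot(y^k-y^j)\le\gamma_k-\gamma_j$ whenever $j\le k$.*

*Proof:* Set $\gamma_j=\sum_{m<m'}q^j_m\cdot y^j_{m'}$. By (8), it lies in $[0,1]$.

Let $j<k$ first differ in place $\ell$, and put $\kappa=\varepsilon^{3\ell}$. Then $j_\ell<k_\ell$, so $j$ is moved at depth $\ell$. The two nodes have the same $q_m$ and $y_m$ for $m<\ell$. Cancelling those terms gives

$$q^j\cdot(y^k-y^j)-\gamma_k+\gamma_j=\sum_{m,m'\ge\ell}q^j_m\cdot y^k_{m'}-\sum_{m\ge m'\ge\ell}q^j_m\cdot y^j_{m'}-\sum_{\ell\le m<m'}q^k_m\cdot y^k_{m'}.$$

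By Lemma 4 and (8)–(11), the first sum is at most $2(1/4+12\varepsilon^2)\kappa+\kappa/5\le\kappa$. The second is at least $u_{\ell,j_\ell}\cdot v_{\ell,j_\ell}\ge\kappa$. The third is nonnegative. ∎

*2) The instance:* Number the nodes $1,\dots,N$ in order, and suppose $2N\le w$. Use $2D+1$ data centers, with state $x=(A,B,z)\in\mathbb R_+^D\times\mathbb R_+^D\times\mathbb R_+$.

Put $M=2D+2$. In every timeslot, require $|x|\le M$ and charge the constant $M/\rho$, so that (2) holds. Repeat the following period.

- For each $\nu$, timeslot $2\nu-1$ has the additional cost $F_\nu(A,B)$, and timeslot $2\nu$ has the additional cost $|(B-A)^+|$.
- Timeslots $2N+1,\dots,w$ have no additional cost.
- For each $\nu$, timeslots $w+2\nu-1$ and $w+2\nu$ impose the constraint
$$|x|-q^\nu\cdot(A-y^\nu)\ge2D+\gamma_\nu. \tag{14}$$
- A final $w+1$ timeslots have no additional cost or constraint.

The period has length at most $4w$.

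**Lemma 7.** *RHC has a trajectory that is zero in the first $2N$ timeslots of every period.*

*Proof:* Suppose $x_{\tau-1}=0$, where $\tau\in\{2\nu-1,2\nu\}$. We give an optimal plan whose first entry is zero.

For $\mu\ge\nu$, let $(y,q)$ and $(y',q')$ be the position and price of node $\nu$ before and after stage $\mu$. Define a plan $\hat x_t$ and vectors $p_t\in[0,1]^{2D+1}$ by

$$\begin{array}{lll}t=2\mu-1:&\hat x_t=(y,y',0),&p_t=(\mathbf 1-q,\ \mathbf 1,\ 1),\\ t=2\mu:&\hat x_t=(y',y',0),&p_t=(\mathbf 1,\ \mathbf 1-q',\ 1).\end{array}$$

For $2N<t\le\tau+w$, take $\hat x_t=(y^\nu,y^\nu,z_t)$ and $p_t=(\mathbf 1-q^\nu,\mathbf 1,1)$. Here $z_t=0$ for $t\le w$, and $z_t=2D+\gamma_\nu-2|y^\nu|\ge0$ afterward. Finally, set $p_{\tau+w+1}=0$ and $\hat x_{\tau-1}=0$.

The window contains (14) only for nodes up to $\nu$. By Lemma 6, the plan is feasible. It starts at zero and is nondecreasing, and a coordinate increases only when the corresponding entry of $p_t$ is one. Therefore
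$$d(x,x')\ge p_t\cdot(x'-x)\quad\text{for all }x,x',$$
with equality at $(\hat x_{t-1},\hat x_t)$.

We next check that $p_{t+1}-p_t\in\partial h_t(\hat x_t)$ throughout the window.

- For $t=2\mu-1$, this is Lemma 5(ii).
- For $t=2\mu$, the difference is $(-q',q',0)$, a subgradient of $|(B-A)^+|$ at $A=B$.
- For $2N<t<\tau+w$, the difference is zero, and $h_t$ is constant on its domain.
- For $t=\tau+w$, the difference is $-p_t$, the outward normal of (14), which is tight at $\hat x_t$.

For any other plan $x'$ starting from zero, its cost minus that of $\hat x$ is therefore at least
$$\sum_{t=\tau}^{\tau+w}\Big[(p_{t+1}-p_t)\cdot(x'_t-\hat x_t)+p_t\cdot\big((x'_t-\hat x_t)-(x'_{t-1}-\hat x_{t-1})\big)\Big]=0.$$
So $\hat x$ is optimal.

After timeslot $2N$, let RHC make any optimal choices until the final $w+1$ timeslots. In the first of these, all operating costs in the window are constant, so turning everything off is optimal. Remaining at zero until the next period is optimal by the triangle inequality. ∎

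*Proof of Theorem 3:* First suppose $w\ge4K$. Choose the largest $H$ with $4K^H\le w$. Then $2N\le w$, $K^H>w/(4K)$, and $\varepsilon^{3H}\ge w^{-14/\ln K}$.

By Lemmas 5 and 7, RHC pays at least $5K^H\varepsilon^{3H}$ per period. The fixed state $(\mathbf e,\mathbf e,2D)$ has norm $M$. It incurs no additional costs, and it satisfies (14) because $q^\nu\cdot\mathbf e\le1$ and $\gamma_\nu\le1$. Holding it costs at most $4wM/\rho$ per period, apart from the initial switching cost. Using Lemma 3 and taking many periods,

$$CR(4\cdot10^4n^3+3,\ w,\ \rho)\ \ge\ \frac{\rho}{4KM}\,w^{-14/\ln K}. \tag{15}$$

It remains to cover all $S$ and $w$. Choose a small constant $c_1>0$ and a large constant $S_0$.

If $S<S_0$, use the bound $CR(1,w,\rho)\ge(1+\rho)/(w+2)$ from [1, Theorem 2], and take $C\ge S_0^{1/3}$.

If $S\ge S_0$ and $w\le2^{c_1S}$, Theorem 2(a) with $\theta=1/4$ gives $CR\ge\rho/2$.

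Otherwise, take the largest $n$ with $4\cdot10^4n^3+3\le S$. Then $\ln K=\Theta(S^{1/3})$. For $S_0$ large enough, $w\ge4K$ and
$$4KM\le2^{c_1S^{2/3}}\le w^{1/S^{1/3}}.$$
Substituting into (15) completes the proof. ∎
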